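# A Sharp Threshold for Polynomial-Time Model Selection under Strong Collinearity, Assuming Learning with Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qian and Yang proposed using OLS standard errors to protect the adaptive lasso against collinearity. We determine how far this idea, or any polynomial-time method, can go. Consider a Gaussian linear model with $p<n$ scaled predictors, $q$ nonzero coefficients of size at least $b$, variance inflation factors at most $V$, and log condition number at most $\kappa_0$. Suppose that the Gram matrix of any $3q$ predictors has smallest eigenvalue at least $p^{-o(1)}$. Let $\ell=\min\{\kappa_0-\log V,\log(p/q)\}$, and let $n$, $q$, $V$ and $e^{\ell}$ grow polynomially in $p$. A multi-stage standard error adjusted lasso, which uses none of these bounds, is consistent in selection once $n$ exceeds $n^*=2\sigma^2V\ell/b^2$ by any fixed factor. If learning with errors is hard and $n$ is below $n^*$ by any fixed factor, then in the worst case no polynomial-time method selecting $O(q)$ predictors finds even a fixed fraction of the true ones. Exhaustive search succeeds with $V^{1-o(1)}$ times fewer observations, provided $n-p\to\infty$. Under the same hardness assumption we also find the exact asymptotic minimax risk of polynomial-time estimation when the bounds $b$ and $\kappa_0$ are dropped.

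**Key Words:** adaptive lasso; computational lower bound; condition index; model selection consistency; variance inflation factor.

## 1 Introduction

Collinearity is a main obstacle to variable selection. Exhaustive search tolerates it as long as small groups of predictors are not nearly dependent, but the known guarantees for fast methods ask for more. It is natural to ask how many additional observations a fast method needs, and which method needs the fewest.

Consider the linear model

$$\mathbf y=\mathbf X\boldsymbol\beta+\boldsymbol\epsilon,\qquad \boldsymbol\epsilon\sim N(\mathbf 0,\sigma^2I_n),$$

where $\mathbf X=(\mathbf x_1,\cdots,\mathbf x_p)$ is a fixed matrix of rank $p<n$ whose columns have $l_2$ norm $\sqrt n$. The lasso (Tibshirani, 1996) essentially needs the irrepresentable condition for consistent selection (Zhao and Yu, 2006). The adaptive lasso (Zou, 2006) avoids this condition by weighting the penalty with a preliminary estimate. Qian and Yang (2013) observed that OLS weights perform poorly when the condition index $\kappa$, the log condition number of $\mathbf X^T\mathbf X$, is large. Their SEA-lasso multiplies each weight by the OLS standard error. Its advantage under collinearity is shown by simulation, while their theorems assume that $\kappa$ stays bounded.

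Multi-stage methods (Zhang, 2013; Fan, Liu, Sun and Zhang, 2018) also avoid the irrepresentable condition. Their assumptions, however, make the initial lasso fit accurate. Kelner, Koehler, Meka and Rohatgi (2024) show that rescaling repairs the prediction error of the lasso when the covariance has few outlying eigenvalues.

Several results show that fast methods must lose something. Assuming NP $\not\subset$ P/poly, Zhang, Wainwright and Jordan (2014) prove that sparse polynomial-time estimators lose a factor governed by the restricted eigenvalue in prediction. Gao and Aragam (2025) transfer this bound to variable selection. Gupte, Vafa and Vaikuntanathan (2024) derive hardness of sparse regression from lattice problems. Lin, Mirrokni and Woodruff (2026) show, under a small-set expansion hypothesis, that matching the best sparse fit requires a support that grows almost linearly with the restricted condition number. To our knowledge, no earlier work locates the computational limit under collinearity with its constant.

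In this article we locate it for strongly collinear designs in which small groups of predictors are not nearly dependent. Under the conditions given in the abstract, the limit is

$$n^*=\frac{2\sigma^2V}{b^2}\min\Big\{\kappa_0-\log V,\ \log\frac pq\Big\}.\tag{1}$$

It involves both quantities singled out by Qian and Yang, the standard errors and the condition index. It is attained by a modification of their method, which we call MSEA-lasso. The guarantee for MSEA-lasso needs no computational assumption. The matching lower bound assumes the hardness of learning with errors (LWE), a standard assumption of lattice cryptography.

Section 2 introduces MSEA-lasso, and section 3 describes the threshold. Section 4 treats estimation and lists open cases. The theorems and their proofs are collected in the Appendix.

## 2 MSEA-lasso

### 2.1 Definition

Let $\mathcal A=\{j:\beta_j\ne0\}$, $q=|\mathcal A|$, $\mathbf C_n=\mathbf X^T\mathbf X/n$ and $\kappa=\log\{\lambda_{\max}(\mathbf C_n)/\lambda_{\min}(\mathbf C_n)\}$. The variance inflation factor of predictor $j$ is $v_j=(\mathbf C_n^{-1})_{jj}$. Its standard error is $s_j=\hat\sigma\sqrt{v_j/n}$, where $\hat\sigma^2$ is the usual unbiased estimate from the full model. Write

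$$t_j=\frac{\hat\beta(\mathrm{ols})_j}{s_j},\qquad \tau_j=\frac{\sqrt n\,|\beta_j|}{\sigma\sqrt{v_j}},\qquad L=\min\Big\{\lambda_{\max}(\mathbf C_n),\frac pq\Big\}.$$

Let $\phi$ be the smallest eigenvalue among the principal submatrices of $\mathbf C_n$ of order at most $3q$.

With $\lambda=28\hat\sigma\sqrt{\log p}$, define for nonnegative weights

$$\hat{\boldsymbol\beta}(\mathbf w)=\arg\min_{\boldsymbol\theta}\ \|\mathbf y-\mathbf X\boldsymbol\theta\|_2^2+2\lambda\sqrt n\sum_{j=1}^pw_j|\theta_j|.\tag{2}$$

SEA-lasso takes $w_j$ proportional to $|t_j|^{-\gamma}$. We clip these weights to an interval $[1,W]$ and let $\gamma\to\infty$. Predictors with large $|t_j|$ then receive weight 1, and the others receive weight $W$. This is the first stage of MSEA-lasso. Each later stage removes the penalty from the largest coefficients of the preceding fit, as in iterative support detection (Wang and Yin, 2010). The details are in section 2.3.

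### 2.2 Consistency of MSEA-lasso

Suppose for the moment that $\phi$ is bounded away from zero and $p,\,n-p\to\infty$. Theorem 1 in the Appendix shows that MSEA-lasso is consistent if the nonzero coefficients exceed a constant multiple of $\sigma\sqrt{\log p/n}$ and

$$\min_{j\in\mathcal A}\tau_j-\sqrt{2\log L}\to\infty.$$

No irrepresentable or restricted eigenvalue condition is assumed, and the inactive predictors may have arbitrarily large standard errors.

The term $\sqrt{2\log L}$ can be far smaller than the multiple testing threshold $\sqrt{2\log p}$. The reason is that at most $16qL/\phi$ inactive predictors can mislead the lasso, and this set does not depend on the noise. The $t$-statistics only have to discount most of that set. The predictors given weight 1 may therefore be almost all inactive. By comparison, the weighted $l_1$ analysis of Friedlander, Mansour, Saab and Yilmaz (2012) gains over equal weights when more than half of the favored predictors are active.

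### 2.3 Computation

Let $\mathrm{top}_m(\boldsymbol\theta)$ be the indices of the $m$ largest values of $|\theta_j|$, with ties broken by index.

**Algorithm 1.** (One candidate model, given $k$, $W$ and $m$)

1. Set $w_j=1$ for $j\in\mathrm{top}_k(\mathbf t)$ and $w_j=W$ otherwise. Let $T=\mathrm{top}_m(\hat{\boldsymbol\beta}(\mathbf w))$.
2. Repeat $\lceil\log_2p\rceil$ times: set $w_j=I(j\notin T)$, and replace $T$ by $\mathrm{top}_m(\hat{\boldsymbol\beta}(\mathbf w))$.
3. Return $T$.

**Model Selection Procedure 1.** (MSEA-lasso)

Run Algorithm 1 for all $0\le k\le p$, $1\le m\le p$ and $W\in\{2,4,\cdots,2^{\lceil\log_2p\rceil}\}$. Among the resulting models, select one that minimizes

$$\mathrm{IC}(T)=\|(I-P_T)\mathbf y\|_2^2+\lambda^2|T|,\tag{3}$$

where $P_T$ is the projection onto the span of the predictors in $T$.

Criterion (3) is of the type studied by Foster and George (1994). By *exhaustive search* we mean minimizing it over all $2^p$ models. MSEA-lasso instead solves $O(p^2\log^2p)$ convex quadratic programs, each of which takes polynomial time (Kozlov, Tarasov and Khachiyan, 1980). The numerical constants are chosen for convenience in the proofs.

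## 3 The Sample Size Threshold

### 3.1 The model class and the computational assumption

From now on take $\sigma=1$, except in Theorem 1. Given $n,p,q,b,V$ and $\kappa_0$, let $\mathcal M(\rho)$ be the set of pairs $(\mathbf X,\boldsymbol\beta)$ with

$$|\mathcal A|=q,\qquad b\le|\beta_j|\le2^p\ \ (j\in\mathcal A),\qquad \max_jv_j\le V,\qquad\kappa\le\kappa_0,\qquad\phi\ge\rho.$$

The bound $2^p$ only keeps the length of the input polynomial. All parameters are sequences indexed by $p\to\infty$. Put $\ell=\min\{\kappa_0-\log V,\log(p/q)\}$, so that $n^*=2V\ell/b^2$.

A *polynomial-time procedure* is a family of randomized circuits of polynomial size, which read $(\mathbf X,\mathbf y)$ truncated to polynomially many binary digits. It may depend on all the parameters of the class.

**LWE assumption.** Let $N=N(d)$ and a prime $M=M(d)\ge d^2$ be bounded by polynomials in $d$. Let $\mathbf G\in\mathbb Z_M^{d\times N}$, $\mathbf a\in\mathbb Z_M^d$ and $\mathbf u\in\mathbb Z_M^N$ be uniform. Let $\mathbf e$ consist of $N(0,d)$ variables rounded to integers, with everything independent. Then every circuit family of size polynomial in $d$ distinguishes $(\mathbf G,\ \mathbf a^T\mathbf G+\mathbf e^T\bmod M)$ from $(\mathbf G,\mathbf u^T)$ with an advantage that decays faster than every power of $1/d$.

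Regev (2009) showed that LWE is at least as hard as quantum approximation of worst-case lattice problems within polynomial factors.

### 3.2 Optimality of MSEA-lasso

Let $n$, $q$, $V$ and $e^\ell$ grow polynomially in $p$, with $n-p\to\infty$, and fix $\delta\in(0,1)$. Theorem 2 has the following consequences.

If $n\ge(1+\delta)n^*$, MSEA-lasso is uniformly consistent over $\mathcal M(\rho)$ for every sequence $\rho=p^{-o(1)}$.

If $n\le(1-\delta)n^*$ and LWE is hard, then for every polynomial-time procedure there is a sequence $\rho=p^{-o(1)}$ on which it fails. Even when it may report $qe^{\delta\ell/5}$ predictors, only $o(q)$ of them are active in the worst case. This follows by letting $a$ and $\eta$ in Theorem 2 tend to zero slowly.

Exhaustive search needs only $n\ge p^{o(1)}n^*/V$. On this class, therefore, the variance inflation factor is a cost of fast computation that exhaustive search does not pay.

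### 3.3 Standard errors and the condition index

In (1) the variance inflation factor enters as a multiplier. The condition index enters through its excess over $\log V$, and stops mattering once this excess reaches $\log(p/q)$.

For example, take $q=\sqrt p$, $b=1$, $V=p^2$ and $\kappa_0=2.1\log p$. Exhaustive search is consistent with $n=2p$. The polynomial-time threshold is $n^*=0.2\,p^2\log p$. The usual union bound for selection by $t$-tests asks for $\tau_j\ge\sqrt{2\log p}+\sqrt{2\log q}$, which means about $29n^*$ observations. Just above $n^*$, about $p^{0.9}$ inactive predictors are expected to have a $t$-statistic larger than $b\sqrt{n/V}$, yet MSEA-lasso finds exactly the $p^{0.5}$ active ones.

## 4 Further Extensions

The lower bound also settles coefficient estimation when the bounds $b$ and $\kappa_0$ are dropped. Under LWE and the same growth conditions, Theorem 3 shows that the minimax squared error of polynomial-time estimators is

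$$(2+o(1))\,Vq\log(p/q)/n,$$

and that thresholding the OLS estimates at a multiple of their standard errors attains it. Least squares over all $q$-sparse vectors has squared error of order at most $q\log p/(n\rho)$ (Raskutti, Wainwright and Yu, 2011), which does not involve $V$.

Some cases remain open. Our hard designs have $\phi\ge p^{-a}$ for any fixed $a>0$, but we have not constructed them with $\phi$ bounded away from zero. For a fixed $a>0$ we do not determine the exact constant; our bounds meet as $a\to0$. The results also concern MSEA-lasso, and make no claim about the original one-stage SEA-lasso.

## 5 Appendix

The three theorems are stated first. The remaining two parts contain their proofs.

### 5.1 Theorems

**Theorem 1.** Let $p\ge4$, $q\ge1$ and $\phi\ge\rho\ge1/p$. Suppose that

$$\min_{j\in\mathcal A}|\beta_j|\ge700\,\sigma\rho^{-2}\sqrt{\log p/n}.\tag{4}$$

1. Exhaustive search selects $\mathcal A$ with probability at least $1-2/p-4/(n-p)$.
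2. If also $\min_{j\in\mathcal A}\tau_j\ge\sqrt{2\log L}+x$ for some $x>0$, then MSEA-lasso selects $\mathcal A$ with probability at least
$$1-\frac2p-\frac4{n-p}-4400\rho^{-3}e^{-x^2/8}.$$

**Theorem 2.** Fix $c,\delta\in(0,1)$ and assume the following conditions:

(a) $q\ge p^c$, $V\ge p^c$ and $\ell\ge c\log p$;

(b) $n\le p^{1/c}$, $V\le p^{1/c}$ and $n-p\to\infty$.

Then the following hold.

1. If $n\ge(1+\delta)n^*$, MSEA-lasso selects $\mathcal A$ with probability tending to 1, uniformly over $\mathcal M(p^{-a})$ with $a=c\delta^2/200$.
2. Suppose that $n\le(1-\delta)n^*$ and the LWE assumption holds. For all fixed $a,\eta\in(0,1)$ and every polynomial-time procedure with output $\hat T\subseteq\{1,\cdots,p\}$,
$$\inf_{\mathcal M(p^{-a})}P\big(|\hat T|\le qe^{\delta\ell/5},\ |\hat T\cap\mathcal A|\ge\eta q\big)\to0.\tag{5}$$
3. If $a\in(0,1)$ is fixed and $n\ge p^{5a}n^*/V$, exhaustive search selects $\mathcal A$ with probability tending to 1, uniformly over $\mathcal M(p^{-a})$.

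**Theorem 3.** Assume LWE, and conditions (a) and (b) with $\ell=\log(p/q)$. Fix $a\in(0,1)$. Let $\mathcal N$ consist of the pairs with at most $q$ nonzero coefficients, $\|\boldsymbol\beta\|_\infty\le2^p$, $\max_jv_j\le V$ and $\phi\ge p^{-a}$. Then every polynomial-time estimator satisfies

$$\sup_{\mathcal N}E\|\hat{\boldsymbol\beta}-\boldsymbol\beta\|_2^2\ge(2-o(1))\frac{Vq\log(p/q)}n.$$

Soft thresholding of $\hat\beta(\mathrm{ols})_j$ at $\sqrt{2v_j\log(p/q)/n}$ attains this bound asymptotically.

### 5.2 Proof of Theorem 1

In this part, replace $\mathbf X$ by $\mathbf X/\sqrt n$ and $\boldsymbol\beta$ by $\sqrt n\boldsymbol\beta$. The columns then have norm 1, and the factor $\sqrt n$ disappears from (2). Note that $\rho\le1$. For $\mathbf h\in\mathbb R^p$ write $h_0=\sum_{j\notin\mathcal A}|h_j|$.

We need one lemma. Its first statement follows from Maurey's sampling argument, as in the transfer principle of Oliveira (2016).

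**Lemma 1.** For every $\mathbf h$,

$$\sqrt\rho\,\|\mathbf h\|_2\le\|\mathbf X\mathbf h\|_2+h_0/\sqrt q.\tag{6}$$

Moreover, there is a nonrandom $\mathbf u\in\mathbb R^n$ with

$$\|\mathbf u\|_2\le\sqrt{q/\rho},\qquad\mathbf x_j^T\mathbf u=\mathrm{sgn}(\beta_j)\ \ (j\in\mathcal A),\qquad|\mathbf x_j^T\mathbf u|\le\rho^{-1/2}\ \ (j\notin\mathcal A).$$

The set $\mathcal D=\{j\notin\mathcal A:|\mathbf x_j^T\mathbf u|>1/4\}$ has at most $16qL/\rho$ elements.

*Proof of Lemma 1.* Inequality (6) is clear if $h_0=0$. Otherwise draw $q$ independent indices from $\mathcal A^c$, with probabilities $|h_j|/h_0$. Start from the restriction of $\mathbf h$ to $\mathcal A$, and for each draw $j$ add $\mathrm{sgn}(h_j)h_0/q$ to coordinate $j$. The resulting vector $\tilde{\mathbf h}$ has mean $\mathbf h$ and at most $2q$ nonzero entries. Hence

$$\rho\|\mathbf h\|_2^2\le\rho E\|\tilde{\mathbf h}\|_2^2\le E\|\mathbf X\tilde{\mathbf h}\|_2^2\le\|\mathbf X\mathbf h\|_2^2+h_0^2/q,$$

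which gives (6). It follows that, for all $\mathbf h$,

$$\mathrm{sgn}(\boldsymbol\beta)^T\mathbf h\le\sqrt q\,\|\mathbf h\|_2\le\sqrt{q/\rho}\,\|\mathbf X\mathbf h\|_2+\rho^{-1/2}h_0.$$

The right side is the support function of the compact convex set

$$\{\mathbf X^T\mathbf u+\mathbf z:\ \|\mathbf u\|_2\le\sqrt{q/\rho},\ \mathbf z_{\mathcal A}=\mathbf 0,\ \|\mathbf z\|_\infty\le\rho^{-1/2}\}.$$

So $\mathrm{sgn}(\boldsymbol\beta)$ belongs to this set, which provides $\mathbf u$. Finally, $|\mathcal D|\le p$ and $|\mathcal D|/16\le\|\mathbf X^T\mathbf u\|_2^2\le\lambda_{\max}(\mathbf C_n)q/\rho$. □

*Proof of Theorem 1.* **Step 1: the noise.** Let $\tilde{\boldsymbol\beta}$ be the OLS estimate on $\mathcal A$, extended by zeros, and let $\tilde{\boldsymbol\epsilon}=(I-P_{\mathcal A})\boldsymbol\epsilon$ be its residual. Consider three events.

- $\sigma/2\le\hat\sigma\le2\sigma$. By Chebyshev's inequality this fails with probability at most $4/(n-p)$.
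- $\|\tilde{\boldsymbol\beta}-\boldsymbol\beta\|_\infty\le2\sigma\sqrt{\log p/\rho}$. Each coordinate has variance at most $\sigma^2/\rho$, so this fails with probability at most $1/p$.
- $\|(P_{\mathcal A\cup T}-P_{\mathcal A})\boldsymbol\epsilon\|_2^2\le12\sigma^2|T\setminus\mathcal A|\log p$ for all $T$. Since $P(\chi_f^2>z)\le2^{f/2}e^{-z/4}$, this fails with probability at most $\sum_{f\ge1}(\sqrt2/p^2)^f\le1/p$.

Work on their intersection. There $14\sigma\sqrt{\log p}\le\lambda\le56\sigma\sqrt{\log p}$. By (4), $\tilde{\boldsymbol\beta}$ has the same signs as $\boldsymbol\beta$, and

$$b_0:=\min_{j\in\mathcal A}|\tilde\beta_j|\ge\frac{12\lambda}{\rho^2},\qquad\|P_{\mathcal A\cup T}\tilde{\boldsymbol\epsilon}\|_2\le\frac\lambda4\sqrt{|T\setminus\mathcal A|}\quad\text{for all }T.\tag{7}$$

In particular, $\mathbf x_j^T\tilde{\boldsymbol\epsilon}=0$ on $\mathcal A$ and $|\mathbf x_j^T\tilde{\boldsymbol\epsilon}|\le\lambda/4$ elsewhere.

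**Step 2: the criterion.** Let $T\ne\mathcal A$, $f=|T\setminus\mathcal A|$ and $f'=|\mathcal A\setminus T|$. Let $\mathbf h$ be the OLS estimate on $T$ minus $\tilde{\boldsymbol\beta}$. By (7),

$$\mathrm{IC}(T)-\mathrm{IC}(\mathcal A)=\|\mathbf X\mathbf h\|_2^2-2\tilde{\boldsymbol\epsilon}^T\mathbf X\mathbf h+\lambda^2(f-f')\ge\tfrac12\|\mathbf X\mathbf h\|_2^2+\lambda^2\big(\tfrac78f-f'\big).$$

This is positive if $f>8f'/7$. Otherwise $f'\ge1$ and $|\mathcal A\cup T|\le3q$. Then $\|\mathbf X\mathbf h\|_2^2\ge\rho f'b_0^2\ge144\lambda^2f'$, and the difference is again positive. This proves part 1. For part 2 it remains to show that some run of Algorithm 1 returns $\mathcal A$.

**Step 3: one weighted fit.** For any weights let $\mathbf h=\hat{\boldsymbol\beta}(\mathbf w)-\tilde{\boldsymbol\beta}$. The KKT conditions are $\mathbf x_j^T(\tilde{\boldsymbol\epsilon}-\mathbf X\mathbf h)=\lambda w_j\zeta_j$, where $\zeta_j$ is a subgradient of $|\cdot|$ at $\hat\beta_j$. On $\mathcal A$ we have $\zeta_jh_j\ge\mathrm{sgn}(\beta_j)h_j$, and elsewhere $\zeta_jh_j=|h_j|$. Multiplying by $h_j$ and summing gives

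$$\frac{\|\mathbf X\mathbf h\|_2^2}\lambda\le\frac{h_0}4-\sum_{j\in\mathcal A}w_j\,\mathrm{sgn}(\beta_j)h_j-\sum_{j\notin\mathcal A}w_j|h_j|.\tag{8}$$

In each stage we will deduce from (8) an inequality of the form

$$\|\mathbf X\mathbf h\|_2^2/\lambda+h_0/4\le\psi\|\mathbf X\mathbf h\|_2.\tag{9}$$

It implies $\|\mathbf X\mathbf h\|_2\le\lambda\psi$ and $h_0\le\lambda\psi^2$. By (6), $\|\mathbf h\|_2\le\lambda\psi\rho^{-1/2}(1+\psi/\sqrt q)$.

Let $T'=\mathrm{top}_q(\hat{\boldsymbol\beta}(\mathbf w))$, and pair each $j\in\mathcal A\setminus T'$ with a different $j'\in T'\setminus\mathcal A$. Since $|\hat\beta_{j'}|\ge|\hat\beta_j|$, we have $|h_j|+|h_{j'}|\ge b_0$. Thus (7) and (9) imply

$$|\mathcal A\setminus T'|\le\frac{2\|\mathbf h\|_2^2}{b_0^2}\le\frac{\rho^3\psi^2(1+\psi/\sqrt q)^2}{72}.\tag{10}$$

**Step 4: the first stage.** Let $\mathcal P=\{j:|t_j|\hat\sigma/\sigma\ge\sqrt{2\log L}+x/2\}$. This set equals $\mathrm{top}_k(\mathbf t)$ for $k=|\mathcal P|$. Consider the run with this $k$, with $m=q$, and with the grid value $W\in[2\rho^{-1/2},4\rho^{-1/2})$.

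Put $\mathcal B=(\mathcal A\setminus\mathcal P)\cup(\mathcal D\cap\mathcal P)$. Each $t_j\hat\sigma/\sigma$ is normal with variance 1 and mean $\pm\tau_j$. Since $\mathcal D$ is nonrandom,

$$E|\mathcal B|\le qe^{-x^2/8}+|\mathcal D|L^{-1}e^{-x^2/8}\le17q\rho^{-1}e^{-x^2/8}.$$

By Markov's inequality, $|\mathcal B|\le\rho^2q/256$ except with probability $4400\rho^{-3}e^{-x^2/8}$. Assume this also holds, so that $W\sqrt{|\mathcal B|}\le\sqrt{\rho q}/4$.

By Lemma 1,

$$-\sum_{j\in\mathcal A}\mathrm{sgn}(\beta_j)h_j=-\mathbf u^T\mathbf X\mathbf h+\sum_{j\notin\mathcal A}(\mathbf x_j^T\mathbf u)h_j.$$

For $j\notin\mathcal A$, the number $w_j-1/4-|\mathbf x_j^T\mathbf u|$ is at least $1/2$ when $j\notin\mathcal B$, and at least $1/2-W$ when $j\in\mathcal B$. For $j\in\mathcal A$, we have $w_j=1$ unless $j\in\mathcal B$. Therefore (8) gives

$$\frac{\|\mathbf X\mathbf h\|_2^2}\lambda+\frac{h_0}2\le\sqrt{q/\rho}\,\|\mathbf X\mathbf h\|_2+W\sum_{j\in\mathcal B}|h_j|.$$

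By the Cauchy–Schwarz inequality and (6), the last term is at most $(\sqrt q\|\mathbf X\mathbf h\|_2+h_0)/4$. So (9) holds with $\psi=\frac54\sqrt{q/\rho}$. By (10), the first stage misses at most $\frac1{72}(\frac54\cdot\frac94)^2\rho q\le\rho q/8$ active predictors.

**Step 5: the later stages.** Suppose $|T|=q$ and $f=|\mathcal A\setminus T|\le\rho q/8$. Put $\psi=\sqrt{2f/\rho}\le\sqrt q/2$. With $w_j=I(j\notin T)$, inequalities (8) and (6) give

$$\frac{\|\mathbf X\mathbf h\|_2^2}\lambda+\frac{3h_0}4\le\sum_{j\in\mathcal A\triangle T}|h_j|\le\sqrt{2f}\,\|\mathbf h\|_2\le\psi\|\mathbf X\mathbf h\|_2+\frac{h_0}2.$$

This is (9). By (10), the next model misses at most $\rho^2f/16\le f/2$ active predictors. After $\lceil\log_2p\rceil$ repetitions none is missed, and the run returns $\mathcal A$. □

The proof uses only that the columns have norm at most 1, and the constants in Step 1 have slack. For the classes in Theorem 2, $\|\boldsymbol\beta\|_\infty\le2^p$ and $\lambda_{\min}(\mathbf C_n)\ge1/(pV)$. Truncating the data to $p^2$ digits therefore changes the quantities in Steps 1 and 4 by exponentially small amounts. So the conclusions of Theorem 2 for MSEA-lasso also hold in the finite-precision model of section 3.1.

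### 5.3 Proofs of Theorems 2 and 3

For part 2 of Theorem 2 we build a regression problem from an integer matrix $\mathbf U$. Lemma 2 shows that a uniform $\mathbf U$ gives a member of $\mathcal M(p^{-a})$. Lemma 3 shows that an LWE matrix $\mathbf U$ gives a problem that no method can solve, whatever its running time.

Replacing a uniform matrix by one that loses information is a cryptographic technique; see Goldwasser, Kalai, Peikert and Vaikuntanathan (2010) and Micciancio and Peikert (2013). Here the construction must also have a prescribed spectrum, and must remain hard when the $t$-statistics reveal almost all the entropy of the true model.

**The construction.** Fix $a,\eta\in(0,1)$, and suppose that (a), (b) and $n\le(1-\delta)n^*$ hold. All inequalities below are for large $p$. Define the constants $K=\lceil300/a\rceil$ and $\omega=c\delta\eta/(300K)$, and put

$$d=\lceil p^\omega\rceil,\qquad g=d^2,\qquad m=\lceil Kq/g\rceil,\qquad n_1=mg,\qquad r=\lceil q/\log p\rceil,$$

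$$\Delta=\lceil\log^5p\rceil,\qquad Q=\lfloor e^\ell/\Delta\rfloor,\qquad N=qQ.$$

Then $Kq\le n_1\le2Kq$, $g\Delta\le q$, $N\le p$ and $\log Q=(1-o(1))\ell$. Choose a prime $M\in[p,2p]$, and a rational $\nu$ with $O(\log p)$ digits such that $1+1/\log p\le\nu V\le1+2/\log p$.

Given $\mathbf U\in\{0,\cdots,M-1\}^{n_1\times N}$, draw the following independently.

- An $r\times N$ matrix $\mathbf F$ with independent equiprobable entries $\pm r^{-1/2}$.
- An $m\times N$ matrix $\mathbf Z$ with independent Bernoulli$(g\Delta/q)$ entries.
- Indices $J_1,\cdots,J_q$, where $\{1,\cdots,N\}$ is split into $q$ blocks of size $Q$ and $J_i$ is uniform on block $i$. Let $\boldsymbol\xi$ be the indicator vector of $\{J_1,\cdots,J_q\}$.

Split the rows of $\mathbf U$ into $m$ groups of size $g$, and let $k(i)$ be the group of row $i$. Define

$$H_{ij}=Z_{k(i)j}\frac{U_{ij}}M,\qquad\mathbf A=\begin{pmatrix}\mathbf F\\ g^{-2}\mathbf H\end{pmatrix},\qquad\boldsymbol\Gamma=\mathbf A^T\mathbf A+\nu I_N.$$

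Let $\boldsymbol\Gamma=\mathbf R^T\mathbf R$ be the Cholesky factorization, and let $\mathbf D$ be the diagonal part of $\boldsymbol\Gamma$. Set

$$\mathbf X=\sqrt n\begin{pmatrix}\mathbf R\mathbf D^{-1/2}&\mathbf 0\\ \mathbf 0&I_{p-N}\\ \mathbf 0&\mathbf 0\end{pmatrix},\qquad\boldsymbol\beta=b\begin{pmatrix}\mathbf D^{1/2}\boldsymbol\xi\\ \mathbf 0\end{pmatrix},\qquad\mathbf y=\mathbf X\boldsymbol\beta+\boldsymbol\epsilon.$$

The columns of $\mathbf X$ have norm $\sqrt n$, and $\mathcal A=\{J_1,\cdots,J_q\}$. Let $\mathcal E$ denote the event in (5).

**Lemma 2.** If $\mathbf U$ is uniform, then $(\mathbf X,\boldsymbol\beta)\in\mathcal M(p^{-a})$ with probability tending to 1.

**Lemma 3.** Let $\mathbf U=\mathbf S\mathbf G+\mathbf E\bmod M$, where $\mathbf S\in\mathbb Z_M^{n_1\times d}$ and $\mathbf G\in\mathbb Z_M^{d\times N}$ are uniform and $\mathbf E$ has rounded $N(0,d)$ entries, all independent. Then $P(\mathcal E)\to0$ for every selection rule.

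*Proof of Lemma 2.* **Step 1: the spectrum.** We use Theorem 5.2 of Baraniuk, Davenport, DeVore and Wakin (2008). It gives constants $c_1,c_2>0$ such that, if $q_0\log(N/q_0)\le c_1r$, then with probability at least $1-2e^{-c_2r}$,

$$\tfrac12\|\mathbf h\|_2\le\|\mathbf F\mathbf h\|_2\le2\|\mathbf h\|_2\quad\text{whenever }\|\mathbf h\|_0\le q_0.\tag{11}$$

Here $\|\mathbf h\|_0$ is the number of nonzero entries. This applies with $q_0=\lfloor q/\log^3p\rfloor$. Splitting a general vector into $q_0$-sparse pieces gives

$$\|\mathbf F\mathbf h\|_2^2\le4\lceil\|\mathbf h\|_0/q_0\rceil\,\|\mathbf h\|_2^2.\tag{12}$$

By Chernoff's bound, with probability tending to 1, all column sums of $\mathbf Z$ are at most $4K\Delta$ and all row sums are at most $2Qg\Delta$. The column and row sums of $\mathbf H$ are then at most $4Kg\Delta$ and $2Qg\Delta$, and their product bounds the squared operator norm of $\mathbf H$. So $g^{-2}\mathbf H$ has squared operator norm at most $Q$ and squared column norms at most $1/g$.

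It follows that $1\le D_{jj}\le1+1/g+\nu\le1+1/\log p$, and hence

$$\lambda_{\min}(\mathbf C_n)\ge1/V,\qquad\lambda_{\max}(\mathbf C_n)\le4\lceil N/q_0\rceil+Q+1\le e^\ell.$$

Thus $v_j\le V$ and $\kappa\le\ell+\log V\le\kappa_0$. Also $b\le\beta_j\le2b\le2^p$ on $\mathcal A$.

To obtain $\phi\ge p^{-a}$, it suffices to show that $\|\mathbf A\mathbf h\|_2^2\ge2p^{-a}$ for all unit vectors with $\|\mathbf h\|_0\le3q$. We treat concentrated and spread vectors separately, following Rudelson and Vershynin (2009). Call a coordinate *large* if $|h_j|\ge1/(\sqrt q\log^2p)$.

**Step 2: at most $q_0$ large coordinates.** The remaining coordinates have $l_2$ norm at most $\sqrt3/\log^2p$. By (11) and (12),

$$\|\mathbf A\mathbf h\|_2\ge\|\mathbf F\mathbf h\|_2\ge\tfrac12-O(\log^{-1/2}p)\ge\tfrac13.$$

**Step 3: more than $q_0$ large coordinates.** Fix such an $\mathbf h$, and put $\vartheta=p^{-a/4}$. Call group $k$ *good* if $Z_{kj}=1$ for some large coordinate $j$. Each group independently fails to be good with probability at most $\exp(-g\Delta q_0/q)\le p^{-g}$. So at least half of the groups are good, except with probability $2^mp^{-n_1/2}$.

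Condition on such a $\mathbf Z$. The entries of $\mathbf H\mathbf h$ are independent. Take a row $i$ in a good group and a large $j$ with $Z_{k(i)j}=1$. Given the other entries of that row, the inequality $|(\mathbf H\mathbf h)_i|\le4\vartheta/\sqrt{n_1}$ confines $U_{ij}/M$ to an interval of length at most $8\vartheta\log^2p$. Its probability is at most $8\vartheta\log^2p+1/M\le p^{-a/5}$.

If $\|\mathbf H\mathbf h\|_2\le2\vartheta$, at most $n_1/4$ rows violate this inequality, so at least $n_1/4$ rows in good groups satisfy it. Hence

$$P(\|\mathbf H\mathbf h\|_2\le2\vartheta)\le2^mp^{-n_1/2}+2^{n_1}p^{-an_1/20}\le p^{-an_1/21}\le p^{-14q}.$$

The set of vectors considered in this step has a $p^{-2}$-net, contained in it, of size at most $p^{3q}(1+2p^2)^{3q}\le p^{12q}$. The operator norm of $\mathbf H$ is always at most $\sqrt{n_1N}\le\sqrt{2K}\,p$. By a union bound, with probability at least $1-p^{-2q}$ every such vector satisfies $\|\mathbf H\mathbf h\|_2\ge2\vartheta-\sqrt{2K}/p\ge\vartheta$. Since $g^4\le p^{a/4}$, we obtain $\|\mathbf A\mathbf h\|_2^2\ge\vartheta^2/g^4\ge2p^{-a}$. □

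*Proof of Lemma 3.* **Step 1: what the data contain.** The first $N$ entries of $\mathbf y$ have law $N(b\sqrt n\,\mathbf R\boldsymbol\xi,I_N)$, and the others are pure noise. Let

$$\mu=b\sqrt{n\nu},\qquad\mathbf z=\mu\boldsymbol\xi+\boldsymbol\epsilon',$$

where $\boldsymbol\epsilon'$ and $\boldsymbol\epsilon''$ below are independent standard normal vectors. Comparing means and covariances shows that

$$(\mathbf R^T)^{-1}\big\{\mathbf A^T(b\sqrt n\,\mathbf A\boldsymbol\xi+\boldsymbol\epsilon'')+\sqrt\nu\,\mathbf z\big\}$$

has the same law given the matrices and $\boldsymbol\xi$. We may therefore write $\hat T=\hat T(\mathbf A\boldsymbol\xi,\mathbf z)$. The function $\hat T(\cdot,\cdot)$ depends on the matrices and on auxiliary randomness, all independent of $(\boldsymbol\xi,\mathbf z)$. Replace its value by the empty set whenever it has more than $qe^{\delta\ell/5}$ elements.

**Step 2: $\mathbf A\boldsymbol\xi$ takes few values.** With probability tending to 1, $\max_{i,j}|E_{ij}|\le d$. Assume this. Let $\mathcal Y$ be the set of values of $\mathbf A\boldsymbol\xi$ over the choices of $\boldsymbol\xi$ for which every entry of $\mathbf Z\boldsymbol\xi$ is at most $2g\Delta$. It depends only on the matrices. By Chernoff's bound, $P(\mathbf A\boldsymbol\xi\notin\mathcal Y)\le me^{-g\Delta/3}\to0$.

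Take such a $\boldsymbol\xi$ and a row $i$ in group $k$. The integer $M(\mathbf H\boldsymbol\xi)_i$ lies in $[0,2g\Delta M]$, and modulo $M$ it equals

$$\mathbf S_{i\cdot}\Big(\sum_jZ_{kj}\xi_j\mathbf G_{\cdot j}\Big)+\sum_jZ_{kj}\xi_jE_{ij}.$$

The vector in parentheses takes at most $M^d$ values modulo $M$, and is shared by all $g$ rows of the group. The second sum takes at most $4dg\Delta+1$ values. The quotient of $M(\mathbf H\boldsymbol\xi)_i$ on division by $M$ takes at most $2g\Delta+1$ values. Each entry of $\mathbf F\boldsymbol\xi$ takes at most $q+1$ values. Therefore

$$|\mathcal Y|\le(q+1)^rM^{dm}\{(4dg\Delta+1)(2g\Delta+1)\}^{n_1}\le e^{2q}e^{n_1}d^{6n_1}\le p^{15K\omega q}=p^{c\delta\eta q/20}.\tag{13}$$

**Step 3: $\mathbf z$ cannot supply the rest.** Let $z_0=\sqrt{2(1-\delta/2)\log Q}$. Since $\mu^2\le(2+o(1))(1-\delta)\ell$, we have $z_0-\mu\to\infty$. By Markov's inequality, with probability tending to 1 at most $\eta q/2$ of the values $z_{J_i}$ exceed $z_0$.

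Put $q_1=\lceil\eta q/2\rceil$. Outside an event of vanishing probability, $\mathcal E$ thus implies that for some $Y\in\mathcal Y$ and some set $\mathcal I$ of $q_1$ blocks,

$$J_i\in\hat T(Y,\mathbf z)\quad\text{and}\quad z_{J_i}\le z_0\qquad\text{for all }i\in\mathcal I.\tag{14}$$

Condition on the matrices and the auxiliary randomness, and fix $Y$ and $\mathcal I$. Let $P_{\mathcal I}$ be the law of $(\boldsymbol\xi,\mathbf z)$ obtained by removing the mean $\mu$ in the blocks of $\mathcal I$. On the event (14),

$$\frac{dP}{dP_{\mathcal I}}=\prod_{i\in\mathcal I}e^{\mu z_{J_i}-\mu^2/2}\le e^{q_1z_0^2/2}=Q^{(1-\delta/2)q_1}.$$

Under $P_{\mathcal I}$, the indices $J_i$, $i\in\mathcal I$, are independent, uniform on their blocks, and independent of $\mathbf z$. Given $\mathbf z$, the chance that they all lie in $\hat T(Y,\mathbf z)$ is at most $\{|\hat T(Y,\mathbf z)|/(q_1Q)\}^{q_1}$, by the arithmetic–geometric mean inequality. So (14) has probability at most

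$$\big(2\eta^{-1}e^{\delta\ell/5}Q^{-\delta/2}\big)^{q_1}\le e^{-\delta\ell q_1/5}\le p^{-c\delta\eta q/10}.$$

Summing over $Y$ and $\mathcal I$ and using (13), we get $P(\mathcal E)\le2^qp^{-c\delta\eta q/20}+o(1)\to0$. □

*Proof of Theorem 2.* For part 1, take a member of the class and put $\alpha=V/\max_jv_j\ge1$. Since $\lambda_{\min}(\mathbf C_n)\le1/\max_jv_j$, we have $\lambda_{\max}(\mathbf C_n)\le\alpha e^{\kappa_0}/V$. Hence $\log L\le\ell+\log\alpha\le\alpha\ell$. On the other hand, $\tau_j^2\ge\alpha nb^2/V\ge2(1+\delta)\alpha\ell$ for $j\in\mathcal A$. We may therefore take $x=(\delta/3)\sqrt{2c\log p}$ in Theorem 1, and

$$\rho^{-3}e^{-x^2/8}=p^{3a-c\delta^2/36}\to0.$$

Condition (4) holds because $nb^2\ge p^c$ and $4a<c$. This proves part 1. In part 3 we have $nb^2\ge2\ell p^{5a}$, so (4) holds again and part 1 of Theorem 1 applies.

For part 2, consider the following test of $\mathbf U$. Carry out the construction, run the procedure on the truncated data, and report whether $\mathcal E$ occurs. The test knows $\mathcal A$ because it draws $\boldsymbol\xi$ itself.

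This test has polynomial size. The matrix $\boldsymbol\Gamma$ is rational, so the entries of $\mathbf X$ are signed square roots of rationals computable in polynomial time, and their truncations can be found exactly. The truncated Gaussian vector $\mathbf y$ and the other random choices can be sampled with exponentially small error in total variation. Since $p\le d^{1/\omega}$, the size is also polynomial in $d$.

Suppose that $P(\mathcal E)$ stays bounded away from zero along a subsequence when $\mathbf U$ is uniform. Pass to a further subsequence with distinct values of $d$. By Lemma 3, the test distinguishes a uniform $\mathbf U$ from $\mathbf S\mathbf G+\mathbf E$ with constant advantage. Change the rows from one law to the other one at a time. Some change has advantage at least a constant times $1/n_1$, and the other rows can be generated from $\mathbf G$. This contradicts the LWE assumption.

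Hence $P(\mathcal E)\to0$ for uniform $\mathbf U$. By Lemma 2 the same holds conditionally on $(\mathbf X,\boldsymbol\beta)\in\mathcal M(p^{-a})$. This conditional probability is an average over members of the class, so it bounds the infimum in (5). □

*Proof of Theorem 3.* Soft thresholding of a $N(\theta,1)$ variable at level $t$ has risk at most $1+t^2$ for every $\theta$, and at most $e^{-t^2/2}$ when $\theta=0$ (Donoho and Johnstone, 1994). With $t^2=2\log(p/q)$, summing over coordinates bounds the risk by $(Vq/n)\{2+2\log(p/q)\}$.

For the lower bound, fix $\delta,\eta\in(0,1)$. Take $\kappa_0=\log(Vp/q)$ and $b^2=2(1-\delta)V\log(p/q)/n$. Then $n=(1-\delta)n^*$ and $\mathcal M(p^{-a})\subseteq\mathcal N$. Given an estimator, let $\hat T$ index its $\lceil q(1+\eta^{-2})\rceil$ largest coordinates in absolute value.

Suppose $\|\hat{\boldsymbol\beta}-\boldsymbol\beta\|_2^2\le(1-\eta)^3qb^2$. Then $|\hat\beta_j|>\eta b$ for at most $q/\eta^2$ inactive predictors and for at least $\eta q$ active ones. All of these belong to $\hat T$, so the event in (5) occurs. By Theorem 2, there are members of $\mathcal N$ on which this has probability tending to zero. The maximum risk is therefore at least $(1-o(1))(1-\eta)^3qb^2$. Letting $\delta$ and $\eta$ tend to zero completes the proof. □
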